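# No Efficient Sampler Debiases All Spectrally Normalized Graph Convolutional Networks, Assuming Strong Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise sampling aims to evaluate and train a graph convolutional network (GCN) at a cost polynomial in its depth and width, and it offers unbiased estimators of a single aggregation. This paper asks whether any efficient sampler can control the bias of the whole network. We study ReLU GCNs whose weight matrices have spectral norm at most one, so that no layer amplifies errors. Assuming subexponentially secure pseudorandom generators, the worst-case answer is no. There are such networks of depth $L$ and width $L^{O(\log L)}$, on undirected trees with features of norm at most one, whose output at a given node is either $0$ or at least $0.9$. Telling which takes time $\exp(L^{c})$ for a constant $c>0$. Hence no estimator of the output or of the gradient always has small bias and polynomial variance in time polynomial, or even quasi-polynomial, in the model size. For general 1-Lipschitz layers the bound becomes $\exp(\Omega(\sqrt L))$ at polynomial width, and it needs no assumption if the layers are available only as black boxes. The main tool is unconditional: a spectrally normalized ReLU network of quasi-polynomial width can run any Boolean circuit on suitably encoded inputs with almost no loss of norm.

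## 1 Introduction

The output of an $L$-layer GCN at one node depends on that node's $L$-hop neighborhood, which can be exponentially large in $L$. Layer-wise samplers such as FastGCN (Chen, Ma & Xiao, 2018) and LADIES (Zou et al., 2019) answer this "neighbor explosion" by keeping a fixed number of nodes in each layer. Chen et al. (2023) improve their sampling probabilities and remove the bias caused by sampling without replacement. For a given sample size, the cost is linear in the depth and quadratic in the width.

These guarantees concern one linear aggregation. An unbiased estimate becomes biased once it passes through an activation. The question behind the whole approach is therefore whether some sampler can estimate the output of the entire network at a cost polynomial in the size of the model.

The question needs a condition on the weights. If each layer may amplify its input by a large constant, a GCN can compute the parity of exponentially many features. We therefore require every weight matrix to have spectral norm at most one. The hope for an efficient sampler then looks reasonable. On a regular graph, changing the features at the endpoints of a fraction $\varepsilon$ of the random walks changes the output by at most $2\varepsilon$. Without activations, a single random walk gives an unbiased estimate with variance at most one.

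We show that the hope fails, under a standard cryptographic assumption. The result covers adaptive samplers and arbitrary debiasing rules. An essential point is that the hard networks are small. A lower bound obtained from exponentially wide layers would not rule out time polynomial in the model size. Our lower bound exceeds every quasi-polynomial function of that size.

The proof combines three constructions. First, we run Boolean circuits inside a spectrally normalized network without shrinking the signal. Second, we let aggregation recover a secret that has been split among many nodes, again with little shrinkage. Third, we use a pseudorandom generator to keep the secret short, so that the splitting can be repeated at small width.

### 1.1 Background and Related Work

**Sampling-based GCN training.** GraphSAGE (Hamilton et al., 2017) samples neighbors for each node separately. Sato et al. (2022) prove that, for fixed $L$ and Lipschitz layers, this gives error $\varepsilon$ from $\varepsilon^{-2L}$ queries, up to logarithmic factors. They prove a matching lower bound for $L=1$ and leave optimality for larger $L$ open. VR-GCN (Chen, Zhu & Song, 2018) avoids the explosion by storing activations for all nodes, at a cost that grows with the graph.

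**Nested expectations.** The output of a GCN is a repeatedly nested expectation. Syed & Wang (2023) construct unbiased estimators for any fixed depth, at a cost exponential in that depth. Şen et al. (2026) study related optimization problems. Polynomial dependence on depth is known when each layer is close to the identity (Beck et al., 2020), and for optimal stopping at fixed accuracy (Goldberg & Chen, 2018). The exponential lower bound for planning of Kearns et al. (2002) uses a maximum over actions, through which one leaf can determine the answer. Averaging rules out that mechanism. We know of no published lower bound for spectrally normalized GCNs that is superpolynomial in depth and width together.

**Origins of the techniques.** Anil et al. (2019) identify the attenuation of gradient norms as a limitation of norm-constrained ReLU networks. Computing on polynomial encodings is a method of fault-tolerant computation (Spielman, 1996). Sharing a short key while publishing a ciphertext is due to Krawczyk (1993). Lemma 4 interpolates between point configurations as in Bezdek & Connelly (2002). Lemmas 4 and 6 take many small steps, each with a linear gain and a quadratic loss, an idea familiar from interaction-free measurement (Kwiat et al., 1995). Cryptography has also been used to prove hardness of robust learning (Bubeck et al., 2019; Degwekar et al., 2019). In our setting the network is given, and the difficulty lies in evaluating it.

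## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The standard basis vectors are $e_i$, and $x\oplus y$ is the vector with blocks $x$ and $y$. For bit strings, $u|v$ denotes concatenation and $u+v$ denotes addition modulo two.

### 2.1 Graph Convolutional Networks

Let a graph have adjacency matrix $A$, and let $P=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+I$. Starting from a feature matrix $H^{(0)}$, a GCN computes

$$H^{(l+1)}=\sigma\big(PH^{(l)}W^{(l)}\big),\qquad l=0,\dots,L-1 .$$

Its *width* is the largest dimension of a layer, including the input. We call the GCN *normalized* if $\sigma$ is the ReLU and $\|W^{(l)}\|\le1$ for all $l$. There are no bias terms.

A *normalized network*, without a graph, is a composition of maps $z\mapsto\sigma(Wz)$ with $\|W\|\le1$. It is 1-Lipschitz and positively homogeneous. We apply such networks only to nonnegative vectors. On these, any entrywise nonnegative matrix of norm at most one acts as a single layer.

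We can therefore pad a network with identity layers, drop coordinates, and scale blocks down. We can also run several networks in parallel on different blocks. If these shrink their blocks by different known factors, we rescale all blocks to the smallest factor.

### 2.2 Samplers

A *sampler* is a randomized algorithm that knows the graph and the weights. It reads the feature vectors of nodes of its choice, possibly adaptively, and returns a number. Time is counted in bit operations.

A sampler may receive *advice*, a string that depends arbitrarily on the graph and the weights but not on the features. Only the length of the advice counts toward its time. Thus a history-oblivious sample, prepared before the features are seen, may be chosen at any computational cost.

## 3 Hardness Setup and Main Results

We use the following assumption, which follows from the existence of subexponentially hard one-way functions (Håstad et al., 1999).

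**Assumption 1.** There are $\kappa\in(0,1)$ and a polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$ with the following property for all large $\lambda$. No algorithm with advice, running in time $2^{\lambda^\kappa}$, distinguishes $G(a)$ for uniform $a$ from a uniform string with advantage greater than $2^{-\lambda^\kappa}$.

**Theorem 1.** Under Assumption 1 there is a constant $C$ such that, for every large integer $K$, the following objects exist:

- a normalized GCN with scalar output, depth $L\in[K,K^C]$ and width at most $K^{C\log K}$;
- an undirected tree with root $o$, in which all nodes within distance $L$ of $o$ have the same degree $O(L)$;
- a number $\rho\in[0.9,1]$ and distributions $\mathcal X_0,\mathcal X_1$ on feature matrices whose rows have norm at most one.

They have two properties.

1. For every feature matrix in the support of $\mathcal X_y$, the output at $o$ equals $\rho y$.
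2. Let $y$ be a uniform bit and draw the features from $\mathcal X_y$. A sampler that reads fewer than $2^K$ feature vectors and runs in time at most $2^{K^2}$ guesses $y$ with probability at most $0.51$.

On this tree, all entries of $P$ that affect the output agree with mean aggregation. Neither the graph nor the weights amplify errors.

**Corollary 2.** Under Assumption 1, consider the GCN and tree of Theorem 1. Suppose that a sampler estimates the output at $o$ with bias at most $0.2$, variance at most $V$ and expected time at most $T$, for all features of norm at most one. Then, for large $K$,

$$T(1+V)>2^{K/2}.$$

The same holds for the derivative of the squared loss at $o$, with label zero, with respect to the last weight.

**Remark.** The bound is $\exp(L^{c})$ at width $L^{O(\log L)}$. Alternatively, take $K=\lfloor2^{c\sqrt{\log N}}\rfloor$ with $c$ small. Depth and width are then at most $N$, and the bound is $\exp(2^{\Omega(\sqrt{\log N})})$. This exceeds $\exp((\log N)^b)$ for every fixed $b$.

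With more general layers, polynomial width suffices. By a *1-Lipschitz message passing network* we mean the following computation on a complete binary tree. A leaf with feature $x$ has state $\phi_0(x)$. A node at height $l\ge1$ applies $\phi_l$ to the mean of its children's states. Every $\phi_l$ is 1-Lipschitz in the Euclidean norm.

**Theorem 3.** For every large $K$, the following hold for 1-Lipschitz message passing networks of depth $O(K^2)$ and width $K^{O(1)}$, with features of norm at most one.

(a) Under Assumption 1, there are a network and feature distributions with properties 1 and 2 of Theorem 1. Each $\phi_l$ can be evaluated in time polynomial in $K$ and the number of bits of precision.

(b) Without any assumption, there is a joint distribution of a uniform bit $y$, a network and features such that the output is $\rho y$, with $\rho\in[0.9,1]$, and the following holds. Consider an algorithm with unlimited computation that accesses the $\phi_l$ only by evaluating them. If it makes fewer than $2^K$ evaluations and feature reads in total, it guesses $y$ with probability at most $0.51$.

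Sections 4 and 5 develop the constructions. The three results are proved in Appendix C.

## 4 Reconsider Computation under Spectral Normalization

### 4.1 The Direct Strategy and Its Limitation

A ReLU network can simulate a Boolean circuit gate by gate. Normalizing the weights can then shrink the signal by a constant factor at every layer, leaving an exponentially small output. Such a network is easy to approximate by zero.

We need operations that lose almost nothing. The next lemma provides them on small sets of inputs.

**Lemma 4.** Let $(x_i)$ and $(y_i)$ be two families of at most $M$ nonnegative unit vectors, in dimensions at most $M$. Suppose that all $x_i$ have the same coordinate sum, and that

$$\langle x_i,x_j\rangle\le\min\{0.9,\ \langle y_i,y_j\rangle\}\qquad\text{for } i\ne j .$$

For every $\eta\in(0,1)$, some normalized network of width at most $3M$ and depth $O(M^6/\eta^2)$ maps each $x_i$ exactly to $\sqrt{1-\eta}\,y_i$.

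The proof is in Appendix A.1. A circuit has exponentially many inputs, so we cannot apply the lemma to it directly. We instead encode the inputs so that every step of the computation acts on small pieces.

### 4.2 Proposed Encoding

Let $S=2^\nu$, and let $\mathbb F$ be a field whose size $q$ is a power of four. We pad every string with zeros to length $S$ and index its bits by $\{0,1\}^\nu$. The multilinear extension of a string $\xi$ is

$$\hat\xi(x)=\sum_{j\in\{0,1\}^\nu}\xi_j\chi_j(x),\qquad \chi_j(x)=\prod_{i:\,j_i=1}x_i\prod_{i:\,j_i=0}(1-x_i).$$

For a tuple of functions $f:\mathbb F^\nu\to\mathbb F^c$, define the nonnegative unit vector

$$[f]=q^{-\nu/2}\sum_{x\in\mathbb F^\nu}e_x\otimes e_{f(x)}\in\mathbb R^{q^{\nu+c}}. \tag{1}$$

We call $x$ a *position*. For strings, $[\xi]$ means $[\hat\xi]$, $[\xi,\xi']$ means $[(\hat\xi,\hat\xi')]$, and so on. For a bit $b$, let $\underline b$ be the string whose polynomial is the constant $b$.

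**Theorem 5.** Let $\mathcal C$ be a Boolean circuit with at most $S$ gates of fan-in two, mapping a tuple of at most three strings to another such tuple. There are a normalized network of depth $S\nu q^{O(1)}$ and width $q^{\nu+O(1)}$, and a number $\theta=(1-1/q)^{O(S\nu)}$, such that the network maps

$$[\xi]\longmapsto\theta\,[\mathcal C(\xi)]\qquad\text{for every input tuple }\xi .$$

The proof is in Appendix A.2.

**Remark.** Taking $q$ of order $S\nu/\eta$ gives $\theta\ge1-\eta$. The depth is then polynomial and the width is quasi-polynomial in $S/\eta$.

## 5 Hiding the Output from Samplers

### 5.1 Aggregation with Small Loss

Split a secret $a$ into two random shares with $s_0+s_1=a$, and give one to each child of a node. A sampler must visit both children to learn $a$. However, averaging two nearly orthogonal vectors loses a constant fraction of their norm. After $K$ repetitions the signal would again be exponentially small.

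Our remedy is to let part of each child's state already encode $a$. That part can compute the sibling's share, so the two children can make their vectors nearly equal before they are averaged.

**Lemma 6.** Let $r\ge1$, $A\ge(r+1)^2$ and $B\ge(r-1)^2$ be integers, and fix the lengths of the strings below. There are normalized networks $\phi,\psi$ and a number $\theta$, all obeying the bounds of Theorem 5, with the following property. For all strings $u,s_0,s_1$, with $a=s_0+s_1$ and $u_b=u|b|s_b$,

$$\psi\Big(\frac12\sum_{b=0}^1\phi\big(\sqrt A\,[u_b]\oplus\sqrt B\,[u_b,a]\big)\Big)=\theta\Big(\sqrt{A-2r-1}\,[u]\oplus\sqrt{B+2r-1}\,[u,a]\Big).$$

The proof is in Appendix B.1. Apart from the factor $\theta$, one step moves $2r-1$ units of squared norm into the block that encodes $a$, and loses only two units. The case $r=1$ allows us to start from $B=0$.

### 5.2 The Hard Features

Set

$$m=100K,\qquad h=2m-1,\qquad\lambda=\lceil K^{4/\kappa}\rceil ,$$

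and truncate the output of $G$ to $h\lambda$ bits. Let $0\le k\le K$, let $u$ be a string of length $(K-k)h(\lambda+1)$, and let $a\in\{0,1\}^\lambda$. We define a distribution $\mathcal D_k(u,a)$ on labelings of the leaves of the complete binary tree of depth $kh$.

For $k=0$, the single leaf has label $u|a$. For $k\ge1$, proceed as follows, with all draws independent.

1. For every binary word $v$ of length less than $h$, draw $s_{v0}$ uniformly from $\{0,1\}^\lambda$ and put $s_{v1}=s_{v0}+a$.
2. For every $w\in\{0,1\}^h$, let $t_w=s_{w_1}|s_{w_1w_2}|\cdots|s_w$ list the shares on the path to $w$. Draw a uniform seed $a_w$ and put $c_w=t_w+G(a_w)$.
3. Label the subtree below $w$ by a draw from $\mathcal D_{k-1}(u|w|c_w,\ a_w)$.

Step 2 keeps the model small. Without it, the next secret would be $t_w$, and its length would grow by a factor $h$ at each of the $K$ stages. With it, every label has length $Kh(\lambda+1)+\lambda$.

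Choose $S=K^{O(1)}$ to be a power of two that exceeds both this length and the number of gates needed to compute $c_w+G(a_w)$.

**Lemma 7.** Give each leaf the encoding (1) of its label. There is a computation on the binary tree that alternates normalized networks with averages of siblings and uses the same networks at all nodes of a level. For every $a$ and every labeling in the support of $\mathcal D_K(\emptyset,a)$, it produces $\rho'[a]$ at the root, where $\rho'$ is a fixed number satisfying

$$\rho'\ge(1-2/m)^{K/2}(1-1/q)^{O(KhS\nu)} .$$

Its total depth is $KhS\nu q^{O(1)}$ and its width is $q^{\nu+O(1)}$.

### 5.3 Analysis of the Sampler

**Lemma 8.** Under Assumption 1, the following holds for large $K$. Consider an algorithm with advice that runs in time at most $2^{K^3}$ and reads fewer than $2^K$ labels. It distinguishes $\mathcal D_K(\emptyset,0^\lambda)$ from $\mathcal D_K(\emptyset,1^\lambda)$ with advantage at most $0.01$.

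Lemmas 7 and 8 are proved in Appendices B.2 and B.3. Informally, any single list $t_w$ is independent of $a$. A sampler must therefore recover at least two seeds at the next stage, and its work doubles $K$ times.

## 6 Conclusion and Discussion

A single aggregation can be debiased cheaply. Under Assumption 1, an entire normalized GCN cannot always be debiased efficiently, even if a constant bias is tolerated. An efficient sampler with a guarantee at every node must rely on further properties of the graph, the features or the weights.

The result is a worst-case statement about a specified node of a graph with $\exp(O(L\log L))$ nodes. It does not concern shallow models or the loss averaged over all nodes, and we have not optimized the exponent $c$. We do not know whether Theorem 1 holds at polynomial width. Nor do we know whether its bound on feature reads can hold against samplers with unlimited computation.

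## References

C. Anil, J. Lucas and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

C. Beck, A. Jentzen and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for high-dimensional iterated nested expectations. arXiv:2009.13989, 2020.

K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.*, 553, 2002.

S. Bubeck, Y. T. Lee, E. Price and I. Razenshteyn. Adversarial examples from computational constraints. *ICML*, 2019.

J. Chen, T. Ma and C. Xiao. FastGCN: Fast learning with graph convolutional networks via importance sampling. *ICLR*, 2018.

J. Chen, J. Zhu and L. Song. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018.

Y. Chen, T. Xu, D. Hakkani-Tur, D. Jin, Y. Yang and R. Zhu. Calibrate and debias layer-wise sampling for graph convolutional networks. *TMLR*, 2023.

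A. Degwekar, P. Nakkiran and V. Vaikuntanathan. Computational limitations in robust classification and win-win results. *COLT*, 2019.

D. A. Goldberg and Y. Chen. Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227, 2018.

V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory*, 45(6), 1999.

W. Hamilton, R. Ying and J. Leskovec. Inductive representation learning on large graphs. *NeurIPS*, 2017.

J. Håstad, R. Impagliazzo, L. Levin and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4), 1999.

M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.

H. Krawczyk. Secret sharing made short. *CRYPTO*, 1993.

P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. Kasevich. Interaction-free measurement. *Phys. Rev. Lett.*, 74, 1995.

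R. Sato, M. Yamada and H. Kashima. Constant time graph neural networks. *ACM TKDD*, 16(5), 2022.

B. Şen, Y. Hu and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.

D. Spielman. Highly fault-tolerant parallel computation. *FOCS*, 1996.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

D. Zou, Z. Hu, Y. Wang, S. Jiang, Y. Sun and Q. Gu. Layer-dependent importance sampling for training deep and large graph convolutional networks. *NeurIPS*, 2019.

## A Analysis of Normalized Networks

### A.1 Proof of Lemma 4

**Marking the input.** Let $c\ge1$ be the common coordinate sum. Let $F$ be the matrix with rows $x_i-0.9\,\mathbf 1/c$. Each row has norm at most $1+\sqrt M$, so $\|F\|\le2M$.

The $j$-th entry of $Fx_i$ is $\langle x_j,x_i\rangle-0.9$. Hence $\sigma(Fx_i)=0.1\,e_i$. The layer

$$z\longmapsto\sigma\Big(\sqrt{1-\eta}\,z\oplus0\oplus\frac{\sqrt\eta}{2M}Fz\Big)$$

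has a weight matrix of norm at most one. It maps $x_i$ to $\sqrt{1-\eta}\,x_i\oplus0\oplus\alpha_0e_i$, where $\alpha_0=\sqrt\eta/(20M)$.

**Moving to the target.** Put $T=\lceil M^2/\alpha_0^4\rceil$. For $0\le t\le T$, define $\alpha_t=\alpha_0\sqrt{1-t/(2T)}$ and

$$z_i^t=\sqrt{(1-\eta)(1-t/T)}\,x_i\ \oplus\ \sqrt{(1-\eta)t/T}\,y_i\ \oplus\ \alpha_te_i .$$

We show that one layer maps every $z_i^t$ to $z_i^{t+1}$. Let

$$N_{ij}=(1-\eta)\big(\langle y_i,y_j\rangle-\langle x_i,x_j\rangle\big).$$

This matrix is symmetric, has zero diagonal and has entries in $[0,1]$. In particular, $\|N\|\le M$.

Obtain $\tilde z_i$ from $z_i^{t+1}$ by replacing its last block with

$$\alpha_{t+1}e_i-\beta Ne_i,\qquad\beta=\frac1{2T\alpha_{t+1}} .$$

Since $N$ is nonnegative with zero diagonal, $\sigma(\tilde z_i)=z_i^{t+1}$. Let $Z$ and $\tilde Z$ have columns $z_i^t$ and $\tilde z_i$. Then

$$\tilde Z^\top\tilde Z-Z^\top Z=\frac NT+(\alpha_{t+1}I-\beta N)^2-\alpha_t^2I=-\frac{\alpha_0^2}{2T}I+\beta^2N^2 .$$

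Using $\alpha_{t+1}^2\ge\alpha_0^2/2$ and the choice of $T$, we have

$$\beta^2\|N\|^2\le\frac{M^2}{2T^2\alpha_0^2}\le\frac{\alpha_0^2}{2T}.$$

Thus $\tilde Z^\top\tilde Z\preceq Z^\top Z$. Also $Z^\top Z\succeq\alpha_t^2I$ is invertible. The matrix $W=\tilde Z(Z^\top Z)^{-1}Z^\top$ satisfies $WZ=\tilde Z$. It is a contraction on the range of $Z$ and vanishes on the orthogonal complement, so $\|W\|\le1$.

After $T$ such layers, we keep the middle block, which is $\sqrt{1-\eta}\,y_i$. The depth is $T+2=O(M^6/\eta^2)$. ∎

### A.2 Proof of Theorem 5

**One line step.** Let $f$ and $g$ be tuples of at most nine multilinear polynomials, both depending on the input of the circuit. Fix a coordinate direction in $\mathbb F^\nu$. Suppose that, on every line $\ell$ in this direction, the restriction of $g$ is determined by the restriction of $f$. We claim that a normalized network of depth $q^{O(1)}$ and width $q^{\nu+O(1)}$ maps $[f]$ to $(1-1/q)[g]$ for all inputs.

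For a line $\ell$, put

$$[f]_\ell=q^{-1/2}\sum_{x\in\ell}e_x\otimes e_{f(x)} .$$

The restriction of $f$ is a tuple of affine functions, so there are at most $q^{18}$ possible vectors $[f]_\ell$. All have coordinate sum $\sqrt q$. Two distinct restrictions agree in at most one point, so their vectors have inner product at most $1/q$.

Assign to $[f]_\ell$ the unit vector

$$\sqrt{1-1/q}\,[g]_\ell\oplus\sqrt{1/q}.$$

Any two of these targets have inner product at least $1/q$. Apply Lemma 4 with $\eta=1/q$ and drop the last coordinate. This maps $[f]_\ell$ to $(1-1/q)[g]_\ell$. The claim follows by treating all lines in parallel and using homogeneity.

In particular, one line step suffices whenever $g(x)$ is a function of $x$ and $f(x)$.

**One instruction.** We maintain the input strings, a work string and the output strings, at most seven in total. The work and output strings start at zero. The circuit is executed by at most $4S$ instructions, one for each gate and one for each output bit. Each instruction reads two bits $\xi_j,\xi'_{j'}$ at fixed addresses. It writes a Boolean function $\gamma(\xi_j,\xi'_{j'})$ into a fixed location $\zeta_k$ that currently holds zero.

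To execute it, carry two additional polynomials. After step $i$, for $i=1,\dots,\nu$, they are

$$\hat\xi(j_1,\dots,j_i,x_{i+1},\dots,x_\nu)\quad\text{and}\quad\hat\xi'(j'_1,\dots,j'_i,x_{i+1},\dots,x_\nu).$$

They are multilinear. On a line in direction $i$, they are determined by the polynomials held before that step. Each step is therefore a line step.

After step $\nu$, the two polynomials are the constants $\xi_j$ and $\xi'_{j'}$. One more line step adds $\gamma(\xi_j,\xi'_{j'})\chi_k(x)$ to $\hat\zeta(x)$ and discards the two constants.

We also use one line step to append the zero strings at the start, and one to keep only the output at the end. The total is at most $4S(\nu+1)+2$ line steps. ∎

## B Analysis of the Hard Features

### B.1 Proof of Lemma 6

We omit the common scalar factors caused by Theorem 5 and by Lemma 4, which we use with $\eta=1/q$. Put

$$A'=A-(r+1)^2,\qquad B'=B-(r-1)^2,\qquad X_b=[\underline b,u,s_b].$$

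**Before averaging.** A nonnegative linear isometry splits the state of child $b$ into

$$\sqrt{A'}[u_b]\oplus\sqrt{B'}[u_b,a]\oplus(r+1)[u_b]\oplus(r-1)[u_b,a].$$

Apply Theorem 5 to the four blocks in parallel to obtain

$$\sqrt{A'}[u]\oplus\sqrt{B'}[u,a]\oplus(r+1)X_b\oplus(r-1)X_{1-b}.$$

The circuits read $b$ from $u_b$, so both children use the same network. The fourth circuit computes $s_{1-b}=s_b+a$.

Next we replace the last two blocks by their sum. For $r=1$, we simply drop the zero block. For $r\ge2$, we apply at each position the map

$$\frac{(r+1)e_\omega\oplus(r-1)e_{\omega'}}{\sqrt{2r^2+2}}\longmapsto\frac{(r+1)e_\omega+(r-1)e_{\omega'}}{\sqrt{2r^2+2}},\qquad\omega\ne\omega'\in\mathbb F^3 .$$

The two symbols at a position are indeed distinct, since their first components are $b$ and $1-b$.

Both sides are unit vectors, and the inputs have a common coordinate sum. Distinct inputs have inner product at most $(r+1)^2/(2r^2+2)\le0.9$. The map adds only nonnegative cross terms to inner products. Lemma 4 therefore implements it. This completes $\phi$.

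**After averaging.** The first two blocks agree between the children. Their third blocks are $(r+1)X_0+(r-1)X_1$ and $(r-1)X_0+(r+1)X_1$. The average is thus

$$\sqrt{A'}[u]\oplus\sqrt{B'}[u,a]\oplus r(X_0+X_1).$$

At each position of the third block, apply

$$\frac{e_{(0,\omega,\omega_0)}+e_{(1,\omega,\omega_1)}}{\sqrt2}\longmapsto\frac{e_\omega\oplus e_{(\omega,\,\omega_0+\omega_1)}}{\sqrt2},\qquad\omega,\omega_0,\omega_1\in\mathbb F .$$

Inputs with different $\omega$ are orthogonal. Distinct inputs with the same $\omega$ have inner product at most $1/2$, while their images have inner product at least $1/2$. Lemma 4 applies again.

Since $\mathbb F$ has characteristic two, $\hat s_0+\hat s_1=\hat a$. The third block therefore becomes $r[u]\oplus r[u,a]$.

Finally, for known $\alpha,\beta\ge0$, a nonnegative linear contraction maps $\alpha z\oplus\beta z$ to $\sqrt{\alpha^2+\beta^2}\,z$. Use it to join the two copies of $[u]$ and the two copies of $[u,a]$. The resulting squared coefficients are $A'+r^2=A-2r-1$ and $B'+r^2=B+2r-1$. ∎

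### B.2 Proof of Lemma 7

We prove by induction on $k$ that the root of a tree labeled by $\mathcal D_k(u,a)$ can compute $\rho_k[u|a]$. Neither $\rho_k$ nor the networks depend on $u$, $a$ or the random draws. For $k=0$, take $\rho_0=1$.

For $k\ge1$, define $u_\emptyset=u$ and $u_{vb}=u_v|b|s_{vb}$. By induction, each node $w\in\{0,1\}^h$ holds $\rho_{k-1}[u|w|c_w|a_w]$. A circuit recovers $t_w=c_w+G(a_w)$ and outputs $u_w$. By Theorem 5, node $w$ thus obtains a multiple of $[u_w]$. Write

$$[u_w]\oplus0=\frac{\sqrt A\,[u_w]\oplus\sqrt B\,[u_w,a]}{\sqrt{2m^2+2m}},\qquad A=2m^2+2m,\quad B=0 .$$

Ascend the $h=2m-1$ levels by Lemma 6, using

$$r=1,2,\dots,m,\ m-1,\dots,1 .$$

We check its hypotheses. Before step $r$ of the increasing phase,

$$B=(r-1)^2,\qquad A=2m^2+2m+1-r^2\ge(r+1)^2 .$$

That phase ends with $A=B=m^2$. Before step $r$ of the decreasing phase, $A=(r+1)^2$ and $B\ge m^2$. At the end, $A=1$ and $B=m^2+(m-1)^2$.

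Drop the first block and convert $[u,a]$ to $[u|a]$ by Theorem 5. Since

$$\frac{m^2+(m-1)^2}{2m^2+2m}\ge\frac{m-1}{m+1}\ge1-\frac2m ,$$

we obtain $\rho_k\ge\rho_{k-1}\sqrt{1-2/m}\,(1-1/q)^{O(hS\nu)}$. The size bounds follow from Theorem 5 and Lemma 6. ∎

### B.3 Proof of Lemma 8

Consider the following game at stage $k$. An adversary chooses $u,a^0,a^1$. It then reads fewer than $2^k$ labels from a draw of $\mathcal D_k(u,a^y)$ and outputs a bit. Its advantage is the absolute difference between its acceptance probabilities for $y=0$ and $y=1$.

Let $\delta_k(T)$ be the largest advantage at cost at most $T$, where cost means running time. Clearly $\delta_0(T)=0$.

Let $R=2^{O(K^2)}$ be large enough that cost $RT$ suffices to draw a whole labeling, run an adversary of cost $T$, and count its reads. Put $\varepsilon=2^{-K^4}$. We claim that

$$\delta_k(T)\le2^{2h+1}\big(\delta_{k-1}(RT)+\varepsilon\big)\qquad\text{whenever }RT\le2^{K^4}. \tag{2}$$

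**Isolating one subtree.** Fix an adversary $\mathcal A$. Call the subtree below $w\in\{0,1\}^h$ *heavy* if it receives at least $2^{k-1}$ reads. At most one subtree is heavy. Let $w^*$ be its index, or $0^h$ if there is none.

For each $w$, let $\mathcal A_w$ run $\mathcal A$ and accept exactly when $\mathcal A$ accepts and $w^*=w$. It can reject just before any subtree other than $w$ would receive its $2^{k-1}$-th read. Hence, on every labeling, $\mathcal A_w$ makes fewer than $2^{k-1}$ reads in each other subtree. The acceptance probability of $\mathcal A$ is the sum of those of the $\mathcal A_w$.

**Replacing the other subtrees.** Fix $w$ and $y$. For each $w'\ne w$ in turn, make two changes to the distribution of labels.

First, label the subtree below $w'$ by $\mathcal D_{k-1}(u|w'|c_{w'},0^\lambda)$ in place of $\mathcal D_{k-1}(u|w'|c_{w'},a_{w'})$. An adversary at stage $k-1$ can draw everything else itself, choose the triple $(u|w'|c_{w'},a_{w'},0^\lambda)$, and run $\mathcal A_w$. The acceptance probability therefore changes by at most $\delta_{k-1}(RT)$.

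Now $a_{w'}$ enters the experiment only through $G(a_{w'})$. Second, replace this string by a uniform one. By Assumption 1 and $\lambda^\kappa\ge K^4$, the acceptance probability changes by at most $\varepsilon$.

After all these changes, every $c_{w'}$ with $w'\ne w$ is uniform and independent of the shares. The secret enters only through $t_w$. The $h$ entries of $t_w$ come from $h$ independent pairs of shares, one from each pair. Thus $t_w$ is uniform whatever the secret, and the final experiment does not depend on $y$.

It follows that $\mathcal A_w$ has advantage at most $2\cdot2^h(\delta_{k-1}(RT)+\varepsilon)$. Summing over $w$ proves (2).

**Solving the recursion.** For large $K$, we have $R^K2^{K^3}=2^{O(K^3)}\le2^{K^4}$. We may therefore apply (2) $K$ times. Since $h<200K$, this gives

$$\delta_K(2^{K^3})\le2^{(2h+2)K}2^{-K^4}\le0.01 .\qquad∎$$

## C Proofs of the Main Results

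### C.1 Proof of Theorem 1

**The computation.** Use the labeling $\mathcal D_K(\emptyset,y^\lambda)$ and the computation of Lemma 7. At the root, apply Theorem 5 to compute $\underline y$, and take the inner product with $[\underline1]$. Since $[\underline0]$ is orthogonal to $[\underline1]$, the result is $\rho''y$ for a fixed number $\rho''$. Append a scalar layer with weight one.

We have $(1-2/m)^{K/2}\ge1-K/m=0.99$. Choose $q=K^{O(1)}$ so large that all factors $1-1/q$ together have product at least $0.99$. Then $\rho''\ge0.98$.

The total number $L$ of layers is at least $K$ and at most $K^{O(1)}$. The width is $q^{\nu+O(1)}=K^{O(\log K)}$. Number the layers $1,\dots,L$, and call a layer *branching* if an average of siblings immediately precedes it. The GCN uses the same weight matrices, transposed.

**The graph.** Let $D=200L$. Take the tree of depth $L+1$ whose root has $D+1$ children and whose other internal nodes have $D$ children. Name each node by its path from the root. Every node of depth at most $L$ has degree $D+1$, so the nonzero entries of $P$ among these nodes equal $1/(D+2)$.

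Set aside one child of the root, with its subtree, and call all other nodes *used*. Divide the $D$ used children of each used internal node into two equal halves.

Associate used nodes of depth at most $L$ with nodes of the binary tree, starting with the two roots. If layer $l$ is branching, the two halves below a node of depth $L-l$ correspond to the two children of its binary node. Otherwise, they both correspond to that same binary node.

Give each used node of depth $L$ the encoded label of its binary leaf. Give all other nodes the zero feature. This defines $\mathcal X_y$.

**The output.** As there are no bias terms, $H^{(l)}$ vanishes at all nodes whose distance from the nonzero features exceeds $l$. Consider a used node $v$ of depth $L-l$. Among $v$ and its neighbors, only its $D$ used children can have nonzero rows in $H^{(l-1)}$. Aggregation at $v$ therefore equals $D/(D+2)$ times their mean.

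By induction and homogeneity, $H^{(l)}_v$ equals $(D/(D+2))^l$ times the state of the associated binary node after layer $l$. The output is $\rho y$, with

$$\rho=\Big(\frac D{D+2}\Big)^L\rho''\ge0.99\cdot0.98>0.9 .$$

No step increases the norm, so $\rho\le1$.

**The sampler.** Any feature vector can be computed from at most one label in time $K^{O(\log K)}$. Questions about the graph can be answered in time polynomial in $K$. A sampler as in property 2 therefore yields an algorithm covered by Lemma 8. It guesses $y$ with probability at most $1/2+0.01/2$. ∎

### C.2 Proof of Corollary 2

Let $z$ be the output. For the loss $z^2/2$, the derivative with respect to the final scalar weight is $z^2$. Both quantities are zero when $y=0$ and at least $0.81$ when $y=1$. The mean of either estimator is therefore at most $0.2$ in the first case and at least $0.61$ in the second.

Average $J=\lceil250(1+V)\rceil$ independent runs and compare the result with $0.4$. By Chebyshev's inequality, the error probability is at most $V/(0.04J)\le0.1$.

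Stop if the runs take total time greater than $10JT$. By Markov's inequality, this happens with probability at most $0.1$. The resulting sampler guesses $y$ with probability at least $0.8$.

If $T(1+V)\le2^{K/2}$, this sampler makes $O(2^{K/2})$ reads and runs in time $2^{O(K)}$. For large $K$, that contradicts Theorem 1. ∎

### C.3 Proof of Theorem 3

**A shorter encoding.** Replace the multilinear extension by the univariate polynomial $\hat\xi(x)=\sum_{j<S}\xi_jx^j$, and use (1) with positions $x\in\mathbb F$. The dimension is now $q^{O(1)}$.

Fix $\delta\in(0,1/2]$ and take $q\ge4S/\delta^3$. Encodings of distinct tuples then have inner product between $0$ and $\mu=S/q\le\delta^3/4$.

Let $\mathcal C$ be any map between tuples of at most three strings. For $\|z\|\le1$, define

$$\Phi(z)=\frac1{1+\delta}\sum_{\zeta\in\operatorname{range}\mathcal C}\ \max_{\xi:\,\mathcal C(\xi)=\zeta}\sigma\big(\langle z,[\xi]\rangle-\delta\big)\,[\zeta].$$

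Extend $\Phi$ to all vectors by first projecting onto the unit ball. Then $\Phi(0)=0$. Since $\mu<\delta$,

$$\Phi(t[\xi])=\frac{t-\delta}{1+\delta}\,[\mathcal C(\xi)]\qquad\text{for }\delta\le t\le1. \tag{3}$$

**The map is 1-Lipschitz.** Call $\xi$ *active* at $z$ if $\langle z,[\xi]\rangle\ge\delta$. If $J$ tuples are active, summing their encodings and applying Cauchy–Schwarz gives $J\delta\le\sqrt{J+J^2\mu}$. Hence $J\le2/\delta^2$.

Any family of at most $2/\delta^2$ distinct encodings has a Gram matrix of norm at most $1+2\mu/\delta^2\le1+\delta$.

Near a given $z$, only tuples active at $z$ contribute. Locally, $(1+\delta)\Phi$ is therefore a composition of three maps:

1. taking inner products with the active encodings, which has norm at most $\sqrt{1+\delta}$;
2. thresholding and taking maxima over disjoint groups, which is 1-Lipschitz;
3. forming a combination of distinct output encodings, which has norm at most $\sqrt{1+\delta}$.

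So $\Phi$ is locally 1-Lipschitz on the unit ball, and hence 1-Lipschitz there by convexity. The projection onto the ball is also 1-Lipschitz.

**The map is efficient.** We use weighted polynomial reconstruction (Guruswami & Sudan, 1999). Given nonnegative integer weights $w(x,\omega)$ on $\mathbb F^2$, one can list all polynomials $f$ of degree at most $S$ that satisfy

$$\sum_xw(x,f(x))>\Big(S\sum_{x,\omega}w(x,\omega)^2\Big)^{1/2},$$

in time polynomial in $q$ and the total weight.

For component $j$ of the tuple, consider the coordinates of $\sigma(z)$ at position $x$ whose symbol has $j$-th entry $\omega$. Let $w(x,\omega)$ be the integer part of $q$ times the largest of them. Then $\sum w^2\le q^2$, while every active tuple satisfies

$$\sum_xw(x,\hat\xi_j(x))\ge q\delta\sqrt q-q>q\sqrt S .$$

Thus we can list the candidates for each component and test all their combinations in polynomial time. Evaluating $\Phi$ then takes at most $2/\delta^2$ evaluations of $\mathcal C$.

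**Proof of (a).** Repeat the constructions of Lemmas 6 and 7 and the readout in Appendix C.1, using (3) in place of Theorem 5. The two maps applied at each position in Appendix B.1 are unchanged. They use only the constant polynomials $0,1$ and the identity $\hat s_0+\hat s_1=\hat a$. Their weights are computable in polynomial time from the formulas in Appendix A.1.

The norm $t$ of each block passed to $\Phi$ is known in advance. The squared coefficients in Lemma 6 are integers, and $\sqrt{2m^2+2m}\le2m$. So each nonzero block has $t\ge1/(3m)$ as long as the accumulated scalar factor is at least $0.9$. By (3), one application then retains a fraction at least $1-4m\delta$ of the norm.

There are $O(Kh)$ successive applications of (3) and of Lemma 4. Choose $\delta$ to be a sufficiently small constant multiple of $1/(Khm)$, and choose $q=K^{O(1)}$ accordingly. By induction, these applications together retain a fraction at least $0.99$. The accumulated factor thus stays at least $0.99(1-2/m)^{K/2}\ge0.98$.

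Compose all maps between consecutive averages into one map $\phi_l$. The network has depth $Kh=O(K^2)$ and width $K^{O(1)}$. Lemma 8 gives property 2.

**Proof of (b).** Use the same construction with $\kappa=1/2$ and a uniformly random function $G$. Here $S$ only needs to bound the string lengths. Define the cost of an algorithm to be its number of evaluations of $G$.

At cost $T$, an algorithm distinguishes $G(a)$ from a uniform string with advantage at most $T2^{-\lambda}$. Indeed, the two experiments can be coupled to agree unless it evaluates $G$ at the uniform seed $a$. For $T\le2^{\sqrt\lambda}$ and $\lambda\ge4$, this advantage is at most $2^{-\sqrt\lambda}$.

The reductions in Appendix B.3 access $G$ only by evaluating it. Lemma 8 therefore holds for this notion of cost, without any assumption.

Each evaluation of a layer needs $O(\delta^{-2})=K^{O(1)}$ values of $G$. An algorithm as in (b) consequently has cost at most $2^KK^{O(1)}\le2^{K^3}$, and it reads fewer than $2^K$ labels. It guesses $y$ with probability at most $0.51$. ∎
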